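# The Limit of Faster Riemannian Newton-type Optimization: A Tight $\epsilon^{-4/3}$ Bound on Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns the running time needed to find an approximate stationary point of a smooth non-convex finite sum on a manifold. Cubic regularization takes $\mathcal O(\epsilon^{-3/2})$ iterations, and regularized methods of order $p$ take $\mathcal O(\epsilon^{-(p+1)/p})$. These counts leave out the cost of the subproblems. We show that, once all computation is counted, the best possible exponent is $4/3$, however smooth the objective is. Under the strong exponential time hypothesis and standard cryptographic assumptions, no algorithm runs in time $\mathrm{poly}(\text{input size})\cdot\epsilon^{-\beta}$ with $\beta<4/3$. This holds even for an explicit quartic polynomial with bounded coefficients on the sphere, and a Newton-type method attains $\beta=4/3$. The lower bound comes from an unconditional reduction, which packs $T$ steps of any verifiable computation into a quartic with tolerance about $T^{-3/4}$. We also prove that regularized methods of order $p\ge4$ cannot be implemented with polynomial work per iteration, unless every problem in $\mathsf{PPAD}\cap\mathsf{PLS}$ is solvable in polynomial time.

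## 1 Introduction

Many learning tasks minimize an average of smooth losses over a sphere, a Stiefel manifold or a Grassmann manifold. The losses are often polynomials of low degree. Principal component analysis is quadratic, while kurtosis-based independent component analysis and factorized matrix completion are quartic. For such non-convex problems, one usually settles for a point with a small gradient and a nearly positive semidefinite Hessian.

Second-order methods are the standard tools for finding these points. The Riemannian trust-region method [2] was combined with subsampling in [20]. Cubic regularization [22] was extended to manifolds in [3] and combined with variance reduction in [26]. Deng and Mu [11] analysed a subsampled Riemannian cubic method that reaches gradient tolerance $\epsilon_g$ and Hessian tolerance $\epsilon_H$ in $\mathcal O(\max(\epsilon_g^{-3/2},\epsilon_H^{-3}))$ iterations. They also counted the operations of its subproblem solvers, since the purpose of a faster rate is a lower total cost.

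The number of derivative evaluations is now well understood. With a Lipschitz $p$-th derivative, $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations suffice [7] and are necessary [10]. Sharp bounds are also available for first-order methods [27] and for finite sums [25]. For very smooth objectives, the exponent therefore tends to one.

The running time is much less clear. A method of order $p$ must find an approximate stationary point of a regularized Taylor polynomial in every iteration. Tractable subproblems are known for convex objectives [21] and for sum-of-squares modifications of the model [4], but the non-convex guarantee for the latter is $\mathcal O(\epsilon^{-2})$ [28]. Building on [9], Hinder [15] obtained a running time of order $\epsilon^{-4/3}$ with polynomial dependence on the dimension. To our knowledge, this exponent has neither been improved nor shown to be necessary.

Oracle lower bounds cannot decide the matter, because one fourth-order query reveals a quartic completely. Computational hardness is known for objectives given by circuits [12, 16, 17] and for box-constrained polynomials [5, 13]. Those results rule out a running time polynomial in $\log(1/\epsilon)$, but they do not identify the exponent of $1/\epsilon$.

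We determine this exponent for the problem

$$\min_{\mathbf x\in\mathcal M}\ f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x).\tag{1}$$

Theorem 1 reduces the task of following a verifiable computation for $T$ steps to a quartic instance of (1) with $\epsilon\approx T^{-3/4}$. Theorem 2 deduces that no algorithm has an exponent below $4/3$. Theorem 3 reaches the same threshold, for bounds that scale with the initial gap, from a worst-case assumption alone. Theorem 4 gives the matching upper bound. The lower bounds are conditional, and this cannot be avoided at present: if $\mathsf P=\mathsf{NP}$, the problem is solvable in time polynomial in the input size and $\log(1/\epsilon)$.

Several ingredients have precedents. Verifiable lines and their cryptographic hardness come from [1, 8, 14], and they were connected to continuous local search in [17]. Our checkpoints follow Bennett's idea [6], and their geometry recalls Whitney's example [24]. Encoding gates by weighted squares, so that stationarity performs backpropagation, appears in [5, 13]. The new ingredients are a multi-scale objective that loses no power of $T$, and a quartic gadget that replaces box constraints without creating stationary points.

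## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm. The *mass* of a polynomial is the sum of the absolute values of its coefficients. All input numbers are rational, and running time is measured in bit operations. A randomized algorithm must succeed with probability at least $2/3$.

### 2.1 The Optimization Problem

Unless stated otherwise, $\mathcal M$ is the unit sphere in $\mathbb R^d$. With $\mu=\langle\nabla f(\mathbf x),\mathbf x\rangle$, the Riemannian gradient and Hessian satisfy

$$\mathrm{grad}f(\mathbf x)=\nabla f(\mathbf x)-\mu\mathbf x,\qquad \langle\boldsymbol\eta,\mathrm{Hess}f(\mathbf x)[\boldsymbol\eta]\rangle=\langle\boldsymbol\eta,\nabla^2f(\mathbf x)\boldsymbol\eta\rangle-\mu\|\boldsymbol\eta\|^2\tag{2}$$

for $\boldsymbol\eta\perp\mathbf x$. A nonzero rational vector represents its normalization.

We call $f$ a *normalized quartic* if every $f_i$ has degree at most four and mass at most one. Then $|f|\le1$ on the sphere, and its derivatives of each fixed order are bounded by an absolute constant. An instance consists of the $f_i$, a starting point $\mathbf x_0$ and a tolerance $\epsilon\in(0,1)$. Its bit length is $\ell$, and its gap is $\Delta=f(\mathbf x_0)-\min f$.

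**Definition 1 ($\epsilon$-solution).** A point $\mathbf x$ is an $\epsilon$-solution if $\|\mathrm{grad}f(\mathbf x)\|\le\epsilon$ and at least one of the following holds:

- $f(\mathbf x)\le f(\mathbf x_0)$;
- $\mathrm{Hess}f(\mathbf x)\succeq-\sqrt\epsilon\,\mathbf I$.

Lower bounds for this notion cover first-order stationarity for descent methods. They also cover $(\epsilon,\sqrt\epsilon)$-optimality, in the sense of [11], for arbitrary methods.

### 2.2 Verifiable Lines

Bits are written as $\pm1$, and predicates take values in $\{0,1\}$.

**Definition 2 (Verifiable Line [1, 8]).** An instance consists of a length $T=2^L$, a string $\mathbf s_0$ and Boolean circuits $\mathsf S$ and $\mathsf V$. Put $\mathbf s_{t+1}=\mathsf S(t,\mathbf s_t)$. It is promised that, for $0\le t\le T$, we have $\mathsf V(t,\mathbf s)=1$ exactly when $\mathbf s=\mathbf s_t$. The task is to output $\mathbf s_T$.

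**Lemma 1 (Normal Form).** *An instance of size $m$ can be converted in polynomial time into one of length at most $T\cdot\mathrm{poly}(m)$ with the following properties. Every state contains its time in binary, both circuits have fan-in two and depth $\mathcal O(\log m)$, and the new final state contains the old one.*

The proof is given in Appendix A. Throughout Section 3 the line is in normal form, its length is $T=2^L$, its states lie in $\{\pm1\}^m$, and its circuits have size $\mathrm{poly}(m)$.

## 3 Proposed Construction

A quartic feature of width $\rho$ has height $\rho^4$ and slope $\rho^3$. Fitting $T$ such features into a bounded range of values therefore suggests slopes of order $T^{-3/4}$. The difficulty is that variables of such small width cannot protect the progress already made. We store checkpoints at all scales, and pass each new state from small variables to larger ones.

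### 3.1 A Multi-scale Objective

For each *height* $h=0,\dots,L$, introduce a checkpoint register $\mathbf c_h\in\mathbb R^m$ and a relay register $\mathbf z_h\in\mathbb R^m$. The vector $\mathbf y$ collects all registers, and $h(i)$ is the height of its $i$-th coordinate. Set

$$B=2^{14},\qquad M=4B^2m,\qquad \xi=\frac1{9mM},\qquad \mathcal B=\{\mathbf y:\|\mathbf y\|_\infty\le B\}.$$

Fix a nonincreasing $C^2$ piecewise polynomial $\alpha$, with rational data, that equals $1$ on $(-\infty,1/32]$ and $0$ on $[1/16,\infty)$. Put

$$\bar\alpha(D)=\alpha(D/2),\qquad \omega(D)=\int_0^D\alpha(u/4)\,du .$$

Then $\bar\alpha\alpha=\alpha$, and $\bar\alpha$ vanishes on $[1/8,\infty)$. Also $\omega'=1$ on $[0,1/8]$, and $\omega$ is constant on $[1/4,\infty)$.

The dyadic intervals $[a,a+2^h]\subseteq[0,T]$ form a binary tree with nodes $(h,a)$. The *receiver* $\mathbf r$ of a node is $\mathbf c_h$ if $a/2^h$ is even, and $\mathbf z_{h+1}$ if it is odd. The relay term is

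$$E_{h,a}=1-\alpha\big(\|\mathbf z_h-\mathbf s_{a+2^h}\|^2\big)\Big(1-\frac{\|\mathbf r-\mathbf s_{a+2^h}\|^2}{M}\Big).$$

Once $\mathbf z_h$ holds the last state of the interval, this term pulls the receiver towards that state. For a leaf, define

$$F_{0,a}=g_{0,a}=E_{0,a}+\|\mathbf z_0-\mathbf s_{a+1}\|^2/M.$$

For $h\ge1$, write $D=\|\mathbf c_{h-1}-\mathbf s_{a+2^{h-1}}\|^2$ and define

$$\begin{aligned}g_{h,a}&=E_{h,a}+\omega(D)+h\,(1-\alpha(D)),\\ F_{h,a}&=2^hg_{h,a}+(1-\bar\alpha(D))\,F_{h-1,a}+\alpha(D)\,F_{h-1,a+2^{h-1}}.\end{aligned}\tag{3}$$

Thus the first half of an interval is active until its midpoint state has been stored, and the second half is active afterwards. The objective is $F=F_{L,0}$.

**Definition 3 (Balanced Point).** A point $\mathbf y\in\mathcal B$ is balanced if, for every $i$,

$$y_i\ge-1\ \Rightarrow\ \partial_iF(\mathbf y)\le\xi2^{h(i)},\qquad y_i\le1\ \Rightarrow\ \partial_iF(\mathbf y)\ge-\xi2^{h(i)}.$$

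**Lemma 2 (Balanced Points).** *At every balanced point, $\mathrm{sign}(\mathbf c_L)=\mathbf s_T$.*

The proof is given in Appendix B.

### 3.2 Shallow Formulas

The definition of $F$ mentions all $T$ states, but $F$ can be evaluated without knowing them. Unrolling (3) gives

$$F=\sum_{h=0}^L2^hG_h,\qquad G_h=\sum_a\gamma_{h,a}\,g_{h,a}.$$

Here $\gamma_{h,a}$ is the product of the factors $1-\bar\alpha(D)$ and $\alpha(D)$ along the path from the root to $(h,a)$. The function $G_h$ involves only registers of height at least $h-1$.

A *shallow formula* is a tree of gates in layers $1,\dots,K$, where $K=\mathcal O(\log m)$, with these properties:

- Layer $1$ reads coordinates of $\mathbf y$, and every other layer reads the preceding layer.
- Each gate $g$ applies a polynomial $q_g$ of degree at most two and mass at most four to at most three arguments.
- All gate values lie in $[-1,1]$ when $\mathbf y\in\mathcal B$.

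**Lemma 3 (Shallow Evaluation).** *In polynomial time, one can construct $N_0=\mathrm{poly}(m)$ and shallow formulas $\tilde G_0,\dots,\tilde G_L$ of a common depth such that $\tilde G_h$ reads only coordinates of height at least $h-1$, and*

$$\|N_0\nabla\tilde G_h-\nabla G_h\|_\infty\le\xi/8\quad\text{on }\mathcal B .$$

The proof is given in Appendix C.

### 3.3 Conversion to a Quartic

We next give every gate its own variable. To keep the variables bounded, we use the *wall*

$$\Omega(u_0;\mathbf u)=\sum_{j=1}^J(u_{j-1}^2-u_j)^2,\qquad \mathbf u=(u_1,\dots,u_{J-1}),\quad u_J=0 .$$

**Lemma 4 (Quartic Wall).** *For $\theta,\kappa\in(0,1/2]$ there is $J=\mathcal O(\log\frac1{\theta\kappa})$ such that $\zeta=100^{-J}\le\kappa$ and the following holds. Whenever $\|\nabla_{\mathbf u}\Omega\|_\infty\le\zeta$, the derivative $\nu=\partial\Omega/\partial u_0$ satisfies:*

1. *$\mathrm{sign}(u_0)\,\nu\ge\theta|u_0|^3$ if $|u_0|\ge1+\theta$;*
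2. *$\mathrm{sign}(u_0)\,\nu\ge-\kappa$ always;*
3. *$|\nu|\le\kappa$ if $|u_0|\le1-\theta$.*

The proof is given in Appendix D.

Take $\theta=1/2$, and let $W\ge\Lambda\ge1$ be parameters. A gate in layer $k$ of $\tilde G_h$ has height $h$, a variable $v_g$ and weight $W_g=2^hW\Lambda^{K-k}$. Coordinate $i$ has weight $W_i=2^{h(i)+2}3^KW\Lambda^K$. Every gate and every coordinate has private wall variables of the same height. Writing $o(h)$ for the output gate of $\tilde G_h$, define

$$P=\sum_h2^hv_{o(h)}+\sum_gW_g\Big[(v_g-q_g)^2+\Omega\big(\tfrac{v_g}4;\mathbf u_g\big)\Big]+\sum_iW_i\,\Omega\big(\tfrac{y_i}4;\mathbf u_i\big).\tag{4}$$

Each $q_g$ is evaluated at the variables of its arguments, so $P$ has degree four.

**Lemma 5 (Simulation).** *There are an absolute constant $\Lambda$ and parameters $W,\,1/\kappa,\,1/\zeta\le\mathrm{poly}(m)$ with the following property. If $|\partial P/\partial v|\le\zeta2^{h}$ for every $h$ and every variable $v$ of height $h$, then $\mathbf y$ lies in $\mathcal B$ and is balanced.*

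The proof is given in Appendix E.

### 3.4 Transfer to the Sphere

Write $\mathbf x=(x_*,\mathbf w)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathbf x_0=(1,\mathbf 0)$.

**Lemma 6 (Sphere).** *Let $Q=\sum_{i=1}^nQ_i$ be a quartic in $\mathbf w$ whose summands have mass at most $N$, where $N\ge1$. Suppose that its homogeneous quartic part is at least $\sum_jw_j^4/256$, and that the rest of $Q$ has mass at most $2^{-14}/d$. Put $f_i=Q_i/N$ and $\mu_0=1/(2^{11}dnN)$. Then:*

1. *$Q$ is coercive, and $Q(\mathbf w)>Q(\mathbf 0)$ whenever $\|\mathbf w\|\ge1/2$.*
2. *If $\epsilon\le\mu_0^2/10$, every $\epsilon$-solution satisfies $\|\nabla Q(\mathbf w)\|\le2nN\epsilon$.*

The proof is given in Appendix F.

## 4 Complexity Analysis

### 4.1 Preliminaries

We use two assumptions from the literature.

**Assumption 1 (Exhaustive Search).** For no $\delta>0$ does a randomized algorithm decide satisfiability of Boolean circuits with $L$ inputs and size $s$ in time $2^{(1-\delta)L}\mathrm{poly}(s)$.

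This is implied by the randomized form of the strong exponential time hypothesis [18].

**Assumption 2 (Obfuscation).** One-way permutations and indistinguishability obfuscation exist, both secure against polynomial-size circuits.

An indistinguishability obfuscator is a randomized polynomial-time map that sends each circuit to an equivalent one. Its outputs on two equivalent circuits of equal size are computationally indistinguishable. A construction from well-studied assumptions is given in [19].

We also use the following result of [13], where $\mathsf{CLS}=\mathsf{PPAD}\cap\mathsf{PLS}$ [12]. Given a quadratic $q$ and a tolerance $\epsilon'$ in binary, it is $\mathsf{CLS}$-hard to find $\mathbf y\in[-1,1]^k$ such that, for every $i$,

$$y_i>-1\Rightarrow\partial_iq(\mathbf y)\le\epsilon',\qquad y_i<1\Rightarrow\partial_iq(\mathbf y)\ge-\epsilon'.\tag{5}$$

### 4.2 Supporting Theorem

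The reduction itself needs no assumption.

**Theorem 1 (Tight Reduction).** *From a verifiable line of size $m$ and length $T$, one can compute in time $\mathrm{poly}(m)$ a normalized quartic, a starting point and a tolerance*

$$\epsilon\ \ge\ T^{-3/4}/\mathrm{poly}(m)$$

*such that $\mathbf s_T$ can be read from the signs of fixed coordinates of any $\epsilon$-solution. Each $f_i$ depends on at most four coordinates.*

The proof is given in Appendix F.

### 4.3 Main Results

**Theorem 2 (Running Time Lower Bound).** *Suppose Assumptions 1 and 2 hold, and let $\beta<4/3$. No randomized algorithm finds an $\epsilon$-solution of every normalized quartic on the sphere in time $\mathrm{poly}(\ell)\,\epsilon^{-\beta}$.*

The algorithm is given all coefficients and may use them in any way. The theorem therefore covers subsampling, variance reduction, derivatives of every order and algebraic methods.

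Convergence proofs usually give a bound proportional to the gap, because they guarantee a fixed decrease per successful iteration. For such bounds no cryptography is needed.

**Theorem 3 (Gap-dependent Lower Bound).** *Let $\beta<4/3$. If an algorithm finds an $\epsilon$-solution of every normalized quartic on the sphere in time $\mathrm{poly}(\ell)\,(1+\Delta\epsilon^{-\beta})$, then every problem in $\mathsf{CLS}$ is solvable in polynomial time. For a randomized algorithm, the conclusion is randomized polynomial time.*

**Corollary 1 (Other Manifolds).** *Theorems 2 and 3 also hold in the following settings.*

1. *In Euclidean space, for coercive normalized quartics, when any point with $\|\nabla f\|\le\epsilon$ is accepted.*
2. *On Stiefel manifolds, and on Grassmann manifolds represented by orthogonal projectors, for normalized quartics in the matrix entries. Here the output must have gradient norm at most $\epsilon$ and value at most the initial value.*

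**Corollary 2 (High-order Methods).** *Fix $p\ge4$. Unless every problem in $\mathsf{CLS}$ is solvable in polynomial time, the iterations of the order-$p$ regularized method of [7] cannot be carried out in polynomial time, even for quartic objectives.*

The proofs are given in Appendix G.

### 4.4 A Matching Algorithm

For completeness we give an algorithm on the sphere with exponent $4/3$. In Euclidean space this exponent is due to Hinder [15], and cancelling cubic terms by trying opposite steps is an idea from [9].

Let $R_{\mathbf x}(\boldsymbol\eta)=(\mathbf x+\boldsymbol\eta)/\|\mathbf x+\boldsymbol\eta\|$. Let $\mathcal Z$ be the set of vectors in $\mathbb Z^{d-1}$ with $l_1$-norm at most three. Put $r=c\,\epsilon^{1/3}$ and $\tau=c/d^2$, where $c$ is a small absolute constant.

**Algorithm 1 (Newton Method with Probing).** Start from $\mathbf x=\mathbf x_0$.

1. Compute orthonormal eigenpairs $(\lambda_i,\mathbf q_i)$ of $\mathrm{Hess}f(\mathbf x)$. Let $\mathbf A$ have columns $r^2(|\lambda_i|+r^2)^{-1/2}\mathbf q_i$, and put $\phi(\mathbf u)=r^{-4}[f(R_{\mathbf x}(\mathbf A\mathbf u))-f(\mathbf x)]$.
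2. If some $\mathbf u\in\mathcal Z\cup\tau\mathcal Z$ has $\phi(\mathbf u)<-\tau^4$, set $\mathbf x\leftarrow R_{\mathbf x}(\mathbf A\mathbf u)$ and go to Step 1.
3. Otherwise, starting from $\mathbf u=\mathbf 0$, take $\mathcal O(\log(1/r))$ gradient steps of size $1/2$ on $\psi(\mathbf u)=\phi(\mathbf u)+\|\mathbf A\mathbf u\|^2/(2r^2)$. Return $R_{\mathbf x}(\mathbf A\mathbf u)$.

**Theorem 4 (Running Time Upper Bound).** *On a normalized quartic, Algorithm 1 runs in time $\mathrm{poly}(\ell)(1+\Delta\epsilon^{-4/3})$. Its output satisfies $\|\mathrm{grad}f\|\le\epsilon$, $\mathrm{Hess}f\succeq-\epsilon^{2/3}\mathbf I$ and $f\le f(\mathbf x_0)$.*

The proof is given in Appendix H. Since $\Delta\le2$, the exponents in Theorems 2 and 3 are both exact.

## 5 Conclusion

Under the stated assumptions, $4/3$ is the optimal exponent of $1/\epsilon$ among algorithms whose dependence on the input size is polynomial. The exponent $3/2$ of cubic regularization can be lowered to $4/3$. The further savings in iterations offered by methods of order four and higher cannot be turned into savings in worst-case time. We have not optimized the dependence on the dimension. It also remains to determine the exponent for cubic polynomials on the sphere, and for Hessian tolerances below $\epsilon^{2/3}$.

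## References

1. T. Abbott, D. Kane, P. Valiant. On algorithms for Nash equilibria. Manuscript, 2004.
2. P.-A. Absil, C. Baker, K. Gallivan. Trust-region methods on Riemannian manifolds. *Found. Comput. Math.*, 2007.
3. N. Agarwal, N. Boumal, B. Bullins, C. Cartis. Adaptive regularization with cubics on manifolds. *Math. Program.*, 2021.
4. A. A. Ahmadi, A. Chaudhry, J. Zhang. Higher-order Newton methods with polynomial work per iteration. *Adv. Math.*, 2024.
5. Y. Babichenko, A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. *STOC*, 2021.
6. C. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.
7. E. Birgin, J. Gardenghi, J. Martínez, S. Santos, Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 2017.
8. N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. *FOCS*, 2015.
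9. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
10. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
11. Y. Deng, T. Mu. Faster Riemannian Newton-type optimization by subsampling and cubic regularization. *Mach. Learn.*, 2023. arXiv:2302.11076.
12. J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 2022.
13. J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
14. S. Garg, O. Pandey, A. Srinivasan. Revisiting the cryptographic hardness of finding a Nash equilibrium. *CRYPTO*, 2016.
15. O. Hinder. Cutting plane methods can be extended into nonconvex optimization. *COLT*, 2018.
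16. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
17. P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SIAM J. Comput.*, 2020.
18. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
19. A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
20. H. Kasai, B. Mishra. Inexact trust-region algorithms on Riemannian manifolds. *NeurIPS*, 2018.
21. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, 2021.
22. Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
23. A. Sahai, B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. *STOC*, 2014.
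24. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
25. W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.
26. D. Zhang, S. Davanloo Tajbakhsh. Riemannian stochastic variance-reduced cubic regularized Newton method for submanifold optimization. arXiv:2010.03785, 2020.
27. D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
28. W. Zhu, C. Cartis. Global convergence of high-order regularization methods with sums-of-squares Taylor models. Preprint, 2024.

## A Appendix: Proof of Lemma 1

Assume that all gates have fan-in two. Let the record $\mathcal R_t$ consist of $t$, $\mathbf s_t$ and all gate values of $\mathsf V(t,\mathbf s_t)$. A polynomial-size circuit $\mathsf C$ computes $\mathcal R_{t+1}$ from $\mathcal R_t$. Pad it to $2^b-1$ gates.

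The new state at time $2^bt+j$, for $0\le j<2^b$, consists of this time, the record $\mathcal R_t$ and a work area. The work area holds the first $j$ gate values of $\mathsf C(\mathcal R_t)$, followed by ones. The new length is $2^bT$.

The verifier checks the time labels, each stored gate against its stored arguments, the padding, and the accepting output of $\mathsf V$. By the promise, exactly one string passes at each time. The successor increments the time. It then fills in gate $j+1$ or, if $j=2^b-1$, copies the output of $\mathsf C$ into the record and clears the work area.

Both procedures consist of comparisons, an increment, local gate evaluations and a conjunction. They therefore have logarithmic depth. ∎

## B Appendix: Proof of Lemma 2

On $\mathcal B$, the squared distance from a register to a state is at most $M$. Hence $E_{h,a}\in[0,1]$, and $E_{h,a}$ is nondecreasing in both of its squared distances. Induction on (3) gives

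$$0\le F_{h,a}\le(h+1)2^{h+1}.\tag{6}$$

Let $\mathbf y$ be balanced. We use the following observation repeatedly.

> $(\ast)$ Let $\mathbf r$ be a register of height $h$. If $\nabla_{\mathbf r}F=\lambda(\mathbf r-\mathbf s)$ with $\mathbf s\in\{\pm1\}^m$ and $\lambda\ge2^h/M$, then $\|\mathbf r-\mathbf s\|^2<1/64$.

Indeed, if $r_i>s_i$, then $r_i\ge-1$, so $\lambda(r_i-s_i)\le\xi2^h$. The case $r_i<s_i$ is symmetric. Thus $\|\mathbf r-\mathbf s\|^2\le m\xi^2M^2\le1/81$.

*Descending the tree.* Suppose that, near $\mathbf y$, the function $F$ equals $F_{h,a}$ plus terms that do not involve $\mathbf c_0,\dots,\mathbf c_{h-1}$. This is true at the root. Let $h\ge1$.

The register $\mathbf c_{h-1}$ enters $F_{h,a}$ only through $D$. It does so explicitly in (3), and also as the receiver of the left child, whose target is the same state. Therefore

$$\partial_DF_{h,a}=2^h\omega'-\bar\alpha'F_{h-1,a}+(1-\bar\alpha)\,\partial_DF_{h-1,a}-\alpha'\big(h2^h-F_{h-1,a+2^{h-1}}\big).$$

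The last three terms are nonnegative, by monotonicity and (6). If $D\le1/8$, then $\omega'(D)=1$, and $(\ast)$ gives $D<1/64$. So there are two cases.

- If $D>1/8$, then $\alpha(D)=\bar\alpha(D)=0$ near $\mathbf y$, and we pass to the left child.
- If $D<1/64$, then $\alpha(D)=\bar\alpha(D)=1$ near $\mathbf y$, and we pass to the right child.

In both cases the supposition holds for the child. We obtain a path $(h,a_h)$ ending at a leaf $(0,a)$, and near $\mathbf y$,

$$F=\sum_{h=0}^L2^hg_{h,a_h}.$$

*Ascending the tree.* Let $k\le L$ be the position of the lowest zero bit of $a$. The nodes of the path at heights $h\le k$ all end at time $a+1$. Their receivers are $\mathbf z_{h+1}$ for $h<k$, and $\mathbf c_k$ for $h=k$.

Consequently, each of $\mathbf z_0,\dots,\mathbf z_k,\mathbf c_k$ enters the last display only through its squared distance to $\mathbf s_{a+1}$. Every term is nondecreasing in that distance. For $\mathbf c_k$ and $k<L$, this includes $g_{k+1,a_{k+1}}$, whose midpoint is $a+1$.

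The leaf term gives $\lambda\ge2/M$ for $\mathbf z_0$, so $(\ast)$ applies to it. Whenever $(\ast)$ applies to $\mathbf z_h$, the cutoff in $E_{h,a_h}$ equals one. Its receiver then has $\lambda\ge2^{h+1}/M$, so $(\ast)$ applies to the receiver too. By induction, $\|\mathbf c_k-\mathbf s_{a+1}\|^2<1/64$.

If $k<L$, this contradicts the left turn taken at height $k+1$. Hence $k=L$, $a+1=T$ and $\mathrm{sign}(\mathbf c_L)=\mathbf s_T$. ∎

## C Appendix: Proof of Lemma 3

### C.1 An Exact Circuit

Fix a $C^2$ piecewise polynomial $\sigma:\mathbb R\to[-1,1]$, with rational data, that equals the sign outside $(-1/2,1/2)$. Apply it coordinatewise, and put

$$\delta(\mathbf r)=\sum_i\big(r_i^2-2r_i\sigma(r_i)+1\big)\ \ge\ \sum_i(|r_i|-1)^2 .$$

For a Boolean circuit, a hat denotes the circuit obtained by replacing each gate with its multilinear extension. It agrees with the original on Boolean inputs, and its values remain in $[-1,1]$ on the cube.

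For any function $\varphi$ that vanishes on $[1/4,\infty)$, we claim that

$$\varphi(\|\mathbf r-\mathbf s_t\|^2)=\varphi(\delta(\mathbf r))\,\hat{\mathsf V}(t,\sigma(\mathbf r)).\tag{7}$$

If $\delta(\mathbf r)<1/4$, then $\sigma(\mathbf r)$ is Boolean and $\delta(\mathbf r)=\|\mathbf r-\sigma(\mathbf r)\|^2$. The two sides agree if $\sigma(\mathbf r)=\mathbf s_t$, and both vanish otherwise. If $\delta(\mathbf r)\ge1/4$, both sides vanish, because $\|\mathbf r-\mathbf s_t\|^2<1/4$ would force $\delta(\mathbf r)<1/4$.

Given $\mathbf s_a$, we can now compute $\gamma_{h,a}g_{h,a}$ in logarithmic depth:

- The time $a$ is part of $\mathbf s_a$. It determines the turns of the path, the receiver and all relevant times.
- The functions $\alpha$, $\bar\alpha$ and $\omega-\omega(1/4)$ are evaluated by (7).
- In the second factor of $E_{h,a}$, the state may be replaced by $\sigma(\mathbf z_h)$, since they agree when the first factor is nonzero.
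- At a leaf, $\mathbf s_{a+1}=\hat{\mathsf S}(a,\mathbf s_a)$.

Call this circuit $\Theta_h(\mathbf y;\mathbf s_a)$. Let the predicate $\mathsf U_k(\mathbf s)$ say that $\mathbf s=\mathbf s_a$ for some $a<T$ whose lowest nonzero bit is $k$. It has logarithmic depth. Then

$$G_h=\Theta_h(\mathbf y;\mathbf s_0)+\sum_{k=h}^{L-1}\bar\alpha(\delta(\mathbf c_k))\,\hat{\mathsf U}_k(\sigma(\mathbf c_k))\,\Theta_h(\mathbf y;\sigma(\mathbf c_k)).\tag{8}$$

To verify (8), let $a$ have lowest nonzero bit $k$. Then $\gamma_{h,a}$ contains the factor $\alpha(\|\mathbf c_k-\mathbf s_a\|^2)$. If $\gamma_{h,a}\ne0$, we have $\sigma(\mathbf c_k)=\mathbf s_a$, and the $k$-th prefactor in (8) is one. Conversely, a nonzero $k$-th prefactor forces $\sigma(\mathbf c_k)=\mathbf s_a$ for one such $a$. Since $\bar\alpha\alpha=\alpha$, the $k$-th term is then $\gamma_{h,a}g_{h,a}$.

Divide the inputs by $B$, the squared distances and $\delta$ by $M$, and the output by a suitable $N_0=\mathrm{poly}(m)$. All sums can then be computed as weighted averages. So $G_h/N_0$ has a circuit of depth $\mathcal O(\log m)$ with values in $[-1,1]$. Its gates are admissible quadratics, except for univariate gates that evaluate $\sigma$ or a cutoff. These have $C^2$ norm $\mathrm{poly}(m)$, and every path meets at most two of them.

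### C.2 Removing the Univariate Gates

Replace each univariate gate by its Bernstein polynomial of degree $k$ on the interval of its possible arguments. This does not enlarge its range, so the bounds on all gate values persist. The $C^1$ error at the gate is at most $\mathrm{poly}(m)/\sqrt k$.

By the chain rule, the circuit amplifies this error by at most $2^{\mathcal O(\log m)}\mathrm{poly}(m)=\mathrm{poly}(m)$. Hence some $k=\mathrm{poly}(m)$ gives the required accuracy.

After an affine change of argument, expand each Bernstein polynomial in Chebyshev polynomials $\mathcal T_j$. The coefficients are rational and at most two in absolute value. The identity $\mathcal T_{i+j}=2\mathcal T_i\mathcal T_j-\mathcal T_{|i-j|}$ computes all the $\mathcal T_j$ in depth $\mathcal O(\log k)$. Form their weighted sum, scaled down by a power of two exceeding $2(k+1)$, and undo the scaling by repeated doubling. All intermediate values stay in $[-1,1]$.

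Finally, unfold each circuit into a tree and insert identity gates to align the layers. The depth is $K=\mathcal O(\log m)$, and the size is at most $3^K=\mathrm{poly}(m)$. ∎

## D Appendix: Proof of Lemma 4

Put $e_j=u_{j-1}^2-u_j$, so that $\nu=4u_0e_1$. The hypothesis gives

$$e_j=2u_je_{j+1}+\zeta_j,\quad|\zeta_j|\le\zeta\quad(1\le j<J),\qquad e_J=u_{J-1}^2 .\tag{9}$$

Take $J$ large enough that $20^{-J}\le\theta\kappa/40$.

*Part 1.* We show by backward induction that $|u_{j-1}|\ge1+\theta$ implies $e_j\ge\theta u_{j-1}^2/4$. This is clear for $j=J$. If it failed for some $j<J$, then

$$u_j>(1-\theta/4)u_{j-1}^2\ge1+\theta .$$

The induction hypothesis would give $e_{j+1}\ge\theta/4$. By (9), $e_j\ge\frac7{16}\theta u_{j-1}^2-\zeta\ge\theta u_{j-1}^2/4$, a contradiction. The case $j=1$ is Part 1.

*Part 2.* Suppose $e_j<0$. Then $j<J$ and $u_j>0$. Also $u_j<2$, since otherwise the preceding induction and (9) give $e_j>0$. Hence $e_j\ge4\min(e_{j+1},0)-\zeta$. It follows that

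$$e_j\ge-5^J\zeta=-20^{-J}\quad\text{for all }j.$$

This proves Part 2 when $|u_0|\le2$, and Part 1 covers the other case.

*Part 3.* Rewrite (9) as $u_j(1+2e_{j+1})=u_{j-1}^2-\zeta_j$. With the lower bound on $e_{j+1}$, this shows that

$$|u_{j-1}|\le1\ \Rightarrow\ |u_j|\le u_{j-1}^2+\theta/8 .$$

Start from $|u_0|\le1-\theta$. While $|u_j|\ge1/2$, the quantity $1-|u_j|$ grows by a factor of at least $5/4$ at each step. Once $|u_j|\le1/2$, all later terms are at most $1/3$ in absolute value. Thus $|u_j|\le1$ always, and $|u_j|\le1/3$ for $j>J_1$, where $J_1=\mathcal O(\log(1/\theta))$. Iterating (9) gives

$$|e_1|\le2^{J_1}\big((2/3)^{J-J_1-1}+4\zeta\big).$$

This is at most $\kappa/4$ for a suitable $J=\mathcal O(\log\frac1{\theta\kappa})$. ∎

## E Appendix: Proof of Lemma 5

Put $e_g=v_g-q_g$. Let $\nu_g$ and $\nu_i$ be the derivatives of the walls with respect to $v_g$ and $y_i$. Lemma 4 applies to every wall. For a gate or input variable $v$ with wall derivative $\nu$, it gives

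$$\mathrm{sign}(v)\nu\ge-\kappa,\qquad |v|\le2\Rightarrow|\nu|\le\kappa,\qquad |v|\ge6\Rightarrow\mathrm{sign}(v)\nu\ge|v|^3/512 .$$

Dividing the remaining stationarity conditions by the weights gives

$$|2e_g+\nu_g+\chi_g|\le\kappa,\qquad|\nu_i+\chi_i|\le\kappa .\tag{10}$$

Here $\chi_g=1/W$ at an output gate, and $\chi_g=-2e_{g'}\partial_gq_{g'}/\Lambda$ if $g'$ reads $g$. Also $\chi_i=-2\sum_gW_ge_g\partial_iq_g/W_i$. The gates that read coordinate $i$ have total weight at most $W_i/\Lambda$, because they belong to formulas of height at most $h(i)+1$.

Set $C=5B^2$ and $\Lambda=8C^3$, and require $\kappa\le C^{-K-1}/8$.

*Step 1: all gate and input variables lie in $[-B,B]$.* Let $R$ be their largest absolute value, and suppose $R\ge6$. Then $|e_g|\le5R^2$, and every partial derivative of every $q_g$ is at most $8R$ in absolute value. So every $|\chi|$ is at most $80R^3/\Lambda$. At a variable attaining $R$, (10) gives

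$$R^3/512\le10R^2+80R^3/\Lambda+1 .$$

Hence $R\le11\cdot1024<B$. In particular $\mathbf y\in\mathcal B$ and $|e_g|\le C$. Every gate is $C$-Lipschitz in the maximum norm on this range.

*Step 2: all gate variables lie in $[-2,2]$.* Fix a formula. Let $\mathcal E_k$ be the largest $|e_g|$ in layer $k$. Let $\mathcal D_k$ be the largest difference in that layer between $v_g$ and the true gate value at $\mathbf y$. Then

$$\mathcal D_0=0,\qquad \mathcal D_k\le C\mathcal D_{k-1}+\mathcal E_k .$$

Suppose that $k_0$ is the first layer containing a gate $g$ with $|v_g|>2$. For $k<k_0$, (10) gives $\mathcal E_k\le(C/\Lambda)\mathcal E_{k+1}+\kappa$. Hence $\mathcal E_k\le C(C/\Lambda)^{k_0-k}+2\kappa$, and so

$$\mathcal D_{k_0-1}\le2C^2/\Lambda+2\kappa C^K .$$

True gate values lie in $[-1,1]$, so $|q_g|\le1+C\mathcal D_{k_0-1}\le3/2$. Therefore $\mathrm{sign}(v_g)(2e_g+\nu_g)\ge1-\kappa$. Since $|\chi_g|\le2C^2/\Lambda$, this contradicts (10).

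*Step 3: stationarity performs the chain rule.* Now $|\nu_g|\le\kappa$ at every gate. Working backwards from the output gives $\mathcal E_k\le1/W+2\kappa$, and hence $\mathcal D_k\le C^K(1/W+2\kappa)$.

In formula $h$, put $\pi_g=-2W_ge_g/2^h$. By (10),

$$\pi_{o(h)}=1+\mathcal O(W\kappa),\qquad\pi_g=\pi_{g'}\,\partial_gq_{g'}+\mathcal O(W\Lambda^K\kappa).$$

These are the backpropagation equations for $\tilde G_h$, with perturbed gate values and small additive errors. The formula has at most $3^K$ paths, each with $K$ factors bounded by $C$. Thus

$$\Big|\sum_g\pi_g\,\partial_iq_g-\partial_i\tilde G_h(\mathbf y)\Big|\le\iota,\qquad \iota=2^{\mathcal O(K)}(1/W+W\kappa).$$

We may enlarge the constant in $\iota$ so that $W_i\kappa\le2^{h(i)}\iota$. Sum over $h\le h(i)+1$ and use the second inequality in (10). This gives

$$\Big|\sum_h2^h\partial_i\tilde G_h(\mathbf y)+W_i\nu_i\Big|\le5\cdot2^{h(i)}\iota .$$

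If $y_i\ge-1$, then $\nu_i\ge-\kappa$. With Lemma 3 we obtain

$$\partial_iF(\mathbf y)\le2^{h(i)}(6N_0\iota+\xi/2).$$

The case $y_i\le1$ is symmetric. Choose first $W$ and then $\kappa$ so that $6N_0\iota\le\xi/2$. Since $K=\mathcal O(\log m)$, both $W$ and $1/\kappa$ are polynomial in $m$, and so is $1/\zeta=100^J$. ∎

## F Appendix: Lemma 6 and Theorem 1

### F.1 Proof of Lemma 6

Let $\|\mathbf w\|\ge1/2$. The quartic part of $Q$ is at least $\|\mathbf w\|^4/(256d)$. For $k=1,2,3$ we have $k\|\mathbf w\|^k\le8\|\mathbf w\|^4$. The bound on the mass of the remaining terms and Euler's identity give

$$Q(\mathbf w)-Q(\mathbf 0)\ge\frac{\|\mathbf w\|^4}{512d},\qquad\langle\nabla Q(\mathbf w),\mathbf w\rangle\ge\frac{\|\mathbf w\|^4}{128d}.$$

This proves Part 1. It also shows that $\mu\ge\mu_0$ in (2), where $f=Q/(nN)$.

Now let $\mathbf x$ be an $\epsilon$-solution. Since $f$ does not depend on $x_*$,

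$$\|\mathrm{grad}f\|^2=\|\nabla f\|^2-\mu^2\ge x_*^2\,\|\nabla f\|^2 .\tag{11}$$

Suppose $\|\mathbf w\|\ge1/2$. Then $f(\mathbf x)>f(\mathbf x_0)$, and (11) gives $|x_*|\le\epsilon/\mu_0\le\mu_0/10$. On the unit ball, $\|\nabla^2f\|\le12$. For the unit tangent vector $\boldsymbol\eta=(\|\mathbf w\|,-x_*\mathbf w/\|\mathbf w\|)$, (2) gives

$$\langle\boldsymbol\eta,\mathrm{Hess}f[\boldsymbol\eta]\rangle\le12x_*^2-\mu_0<-\mu_0/2<-\sqrt\epsilon .$$

Both alternatives in Definition 1 fail. Hence $\|\mathbf w\|<1/2$, and (11) gives $\|\nabla f\|\le2\epsilon$. ∎

### F.2 Main Proof of Theorem 1

Apply Lemma 1, which changes $T$ by a polynomial factor, and construct $P$. For $\rho\in(0,1]$, put

$$\bar\rho_h=\rho\,2^{-(L-h)/4},\qquad\rho_h=\rho\,2^{-\lceil(L-h)/4\rceil}.$$

Replace every variable $v$ of height $h$ by $w_v=\rho_hv$, and set $Q(\mathbf w)=\rho^42^{-L}P$. The summands $Q_i$ are the individual squares and linear terms of (4). Each involves at most four variables.

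*Coefficients.* A summand of height $h$ has coefficients at most $2^h\mathrm{poly}(m)$ in $P$. Its variables have height at least $h-1$, so their scale factors are at least $\bar\rho_h/2$. Its coefficients of degree $k\le4$ in $Q$ are therefore at most

$$\mathrm{poly}(m)\,\bar\rho_h^{\,4}\,(2/\bar\rho_h)^k\le\mathrm{poly}(m)\,\rho^{4-k}.$$

The quartic part of $P$ is a sum of squares. Through the walls, it contains at least $2^hv^4/256$ for each variable $v$ of height $h$. Since $\rho_h\le\bar\rho_h$, the quartic part of $Q$ is at least $\sum_vw_v^4/256$. Lemma 6 therefore applies with $N=\mathrm{poly}(m)$ and a suitable rational $\rho=1/\mathrm{poly}(m)$.

*Tolerance.* For a variable of height $h$,

$$2^{-h}\Big|\frac{\partial P}{\partial v}\Big|=\frac{\rho_h}{\bar\rho_h^{\,4}}\Big|\frac{\partial Q}{\partial w_v}\Big|\le\rho^{-3}\,T^{3/4}\,\|\nabla Q\| .$$

Let $\epsilon$ be the largest power of two not exceeding

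$$\min\Big\{\frac{\zeta\rho^3T^{-3/4}}{2nN},\ \frac{\mu_0^2}{10}\Big\}.$$

Then $\epsilon\ge T^{-3/4}/\mathrm{poly}(m)$. By Lemma 6, every $\epsilon$-solution satisfies the hypothesis of Lemma 5. By Lemma 2, the signs of the coordinates belonging to $\mathbf c_L$ give the final state. ∎

## G Appendix: Theorems 2 and 3 and Their Corollaries

### G.1 Main Proof of Theorem 2

We adapt the hybrid argument of [8, 14]. Let $\lambda$ be the security parameter. We use two standard consequences of one-way permutations.

- There is an injective pseudorandom generator $\mathsf G$ from $\lambda$ bits to $2\lambda$ bits.
- There is a puncturable pseudorandom function $\mathsf F$ with $\lambda$-bit outputs (see [23]). A key punctured at $j$ evaluates $\mathsf F$ at every other input, and $\mathsf F(j)$ is indistinguishable from uniform given that key.

Suppose an algorithm runs in time $\mathrm{poly}(\ell)\epsilon^{-\beta}$, where we may assume $0\le\beta<4/3$. Let $\Phi$ be a circuit with $L$ inputs and size $s\ge L$. Put $T=2^L$ and $\lambda=s+\lceil T^\eta\rceil$, where the constant $\eta>0$ is chosen below.

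Draw a key for $\mathsf F$. For $0\le t\le T$, define the program $\Pi(t,\mathbf s)$ as follows.

1. If $\mathbf s\ne\mathsf F(t)$, reject.
2. If $t=T$, output $\mathbf s$.
3. If $\Phi(t)=1$, reject. Otherwise output $\mathsf F(t+1)$.

Pad $\Pi$ to the largest size of the programs below and obfuscate it. Let $\mathsf S$ be the result, let $\mathsf V$ test that $\mathsf S$ does not reject, and put $\mathbf s_0=\mathsf F(0)$. Apply Theorem 1 and run the assumed algorithm, stopping it at its time bound. The reduction runs in polynomial time whether or not the promise holds. Answer "unsatisfiable" exactly when the decoded string $\mathbf s$ satisfies $\mathsf V(T,\mathbf s)=1$.

*Running time.* The procedure takes time $\lambda^{c_1}T^{3\beta/4}$, where $c_1$ does not depend on $\eta$. For small $\eta$, this is at most $T^{1-\delta}\mathrm{poly}(s)$ for some $\delta>0$. It is also polynomial in $\lambda$, since $T\le\lambda^{1/\eta}$.

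*If $\Phi$ is unsatisfiable,* the promise holds with $\mathbf s_t=\mathsf F(t)$. The answer is then correct with probability at least $2/3$.

*If $\Phi(u)=1$ for some $u<T$,* define $\Pi_j$, for $u\le j\le T$, to be $\Pi$ modified to reject whenever $u\le t\le j$. Then $\Pi_u$ is equivalent to $\Pi$. For $j>u$, the obfuscations of $\Pi_{j-1}$ and $\Pi_j$ are indistinguishable even given $\mathbf s_0$. This follows in four steps.

1. The program $\Pi_{j-1}$ rejects at time $j-1$, so it uses $\mathsf F(j)$ only in the test at time $j$. Puncture the key at $j$, and replace that test by $\mathsf G(\mathbf s)=\mathbf b$, where $\mathbf b=\mathsf G(\mathsf F(j))$. As $\mathsf G$ is injective, the new program is equivalent, and obfuscation hides the change.
2. Replace $\mathsf F(j)$ in the definition of $\mathbf b$ by a uniform string. Security of the punctured key hides this change. Since $j\ge1$, that key still determines $\mathbf s_0$.
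3. Replace $\mathbf b$ by a uniform string of $2\lambda$ bits. Security of $\mathsf G$ hides this change.
4. Except with probability $2^{-\lambda}$, the string $\mathbf b$ is outside the image of $\mathsf G$. The program is then equivalent to $\Pi_j$, and obfuscation hides the last change.

There are at most $T\le\lambda^{1/\eta}$ values of $j$, so the total distinguishing advantage is negligible. With $\Pi_T$, the procedure never answers "unsatisfiable". Hence it does so with negligible probability for $\Pi$.

The procedure decides satisfiability with bounded error for all large $\Phi$, contradicting Assumption 1. ∎

### G.2 Main Proof of Theorem 3

Take an instance of (5), scaled so that $q$ has mass at most one and $\epsilon'\le1$. Apply Lemma 4 with $\theta=\epsilon'/8$ and $\kappa=\theta/W$, where $W=4/\theta$. Define

$$P=q(\mathbf y)+W\sum_i\Omega(y_i;\mathbf u_i).$$

Suppose $\|\nabla P\|\le\zeta$, and let $R=\|\mathbf y\|_\infty$. If $R\ge1+\theta$, Part 1 of Lemma 4 gives $4R^3\le2R+1$, which is impossible. So $R<1+\theta$.

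Round every coordinate with $|y_i|>1-\theta$ to its sign. This changes each $\partial_iq$ by at most $2\theta$. By Parts 2 and 3 of Lemma 4, the rounded point satisfies (5) with error at most $2\theta+W\kappa+\zeta\le\epsilon'$.

Now put $Q(\mathbf w)=\rho^4P(\mathbf w/\rho)$. Below, $2^{\mathrm{poly}}$ denotes a bound that is singly exponential in the size of the original instance and independent of $\rho$. For all sufficiently small $\rho\le2^{-\mathrm{poly}}$, Lemma 6 applies with $N\le2^{\mathrm{poly}}$ and

$$\epsilon=\rho^3\zeta/(2nN).$$

Every $\epsilon$-solution gives a point with $\|\nabla P\|\le\zeta$, and hence a solution of (5). The slack between $4\theta$ and $\epsilon'$ allows its coordinates to be rounded to rationals.

The quartic part of $P$ is at least the sum of the fourth powers of its variables. So $P(\mathbf 0)-\inf P\le2^{\mathrm{poly}}$, and

$$\Delta\epsilon^{-\beta}\le2^{\mathrm{poly}}\rho^{4-3\beta}.$$

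Since $4-3\beta>0$, some $\rho$ of polynomial bit length makes the right side at most one. The assumed algorithm then solves (5) in polynomial time. ∎

### G.3 Proof of Corollaries 1 and 2

In both reductions, $f$ is a coercive polynomial in $\mathbf w$, and every $\mathbf w\in\mathbb R^{d-1}$ with $\|\nabla f(\mathbf w)\|\le\epsilon$ yields the required answer. This proves the Euclidean statement.

On a Stiefel manifold, compose $f$ with the map that takes a frame $\mathbf U$ to its first column $\mathbf x$. A tangent vector $\boldsymbol\eta$ of the sphere lifts to $(\boldsymbol\eta\mathbf x^T-\mathbf x\boldsymbol\eta^T)\mathbf U$, whose norm is $\mathcal O(\|\boldsymbol\eta\|)$.

On a Grassmann manifold, fix a coordinate vector $\mathbf e\perp\mathbf x_0$. Compose $f$ with the map $\boldsymbol\Pi\mapsto\mathbf x=(2\boldsymbol\Pi-\mathbf I)\mathbf e$, and start from a preimage of $\mathbf x_0$. Put $\mathbf a=\boldsymbol\Pi\mathbf e$ and $\mathbf b=\mathbf e-\mathbf a$. If the value has not increased, Lemma 6 gives $|\langle\mathbf x,\mathbf e\rangle|<1/2$, so $\|\mathbf a\|,\|\mathbf b\|\ge1/2$. For $\boldsymbol\eta\perp\mathbf x=\mathbf a-\mathbf b$, define

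$$2\mathbf K=\frac{(\mathbf I-\boldsymbol\Pi)\boldsymbol\eta\,\mathbf a^T}{\|\mathbf a\|^2}+\frac{\mathbf b\,(\boldsymbol\Pi\boldsymbol\eta)^T}{\|\mathbf b\|^2}-\frac{\langle\mathbf a,\boldsymbol\eta\rangle\,\mathbf b\mathbf a^T}{\|\mathbf a\|^2\|\mathbf b\|^2}.$$

Then $\mathbf K+\mathbf K^T$ is tangent at $\boldsymbol\Pi$, has norm $\mathcal O(\|\boldsymbol\eta\|)$, and maps to $\boldsymbol\eta$.

In both cases, the gradient norm on the sphere is at most a constant times that of the composed function. Composition preserves the degree and increases the mass by at most a constant factor. This proves Corollary 1.

The method of [7] needs $\mathcal O(1+\Delta\epsilon^{-(p+1)/p})$ iterations. The constant depends only on $p$, its parameters and the Lipschitz constant of the $p$-th derivative. That Lipschitz constant is zero for a quartic when $p\ge4$. Since $(p+1)/p<4/3$, Corollary 2 follows from the Euclidean form of Theorem 3. ∎

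## H Appendix: Proof of Theorem 4

Each move in Step 2 lowers $f$ by more than $\tau^4r^4$. So there are $\mathcal O(1+d^8\Delta\epsilon^{-4/3})$ iterations, each with $\mathcal O(d^3)$ probes. It remains to analyse Step 3. The implied constants below do not depend on $c$.

The pullback $\hat f=f\circ R_{\mathbf x}$ has derivatives of order at most four bounded by an absolute constant on the unit ball. Its Hessian at the origin is $\mathrm{Hess}f(\mathbf x)$. Since $\|\mathbf A\|\le r\le1/3$, we have $\|\nabla^4\phi\|=\mathcal O(1)$ on $\|\mathbf u\|\le3$, and

$$\nabla^2\phi(\mathbf 0)=\mathrm{diag}\big(\lambda_i/(|\lambda_i|+r^2)\big).$$

Let $\phi_e$ and $\phi_o$ be the even and odd parts of $\phi$. In Step 3, no probe has succeeded, so $|\phi_o|\le\phi_e+\tau^4$ on $\mathcal Z\cup\tau\mathcal Z$.

The probes in $\mathcal Z$ show that the odd part of the cubic Taylor polynomial of $\phi$ is $\mathcal O(1)$ on $\mathcal Z$. Each of its coefficients is a fixed linear combination of boundedly many of these values. So every third partial derivative at $\mathbf 0$ is $\mathcal O(1)$, and $\|\nabla^3\phi\|=\mathcal O(d^{3/2})$ on the unit ball.

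The probes of length $\tau$ along the axes then give $|\partial_i\phi(\mathbf 0)|=\mathcal O(\tau)$ and $\partial_i^2\phi(\mathbf 0)\ge-\mathcal O(\tau^2)$. For small $c$, it follows that

$$\lambda_i\ge-r^2/2,\qquad \|\nabla\psi(\mathbf 0)\|=\mathcal O(c\,d^{-3/2}),\qquad \tfrac13\mathbf I\preceq\nabla^2\psi(\mathbf 0)\preceq\mathbf I .$$

Hence $\frac16\mathbf I\preceq\nabla^2\psi\preceq\frac76\mathbf I$ on a ball of radius $c'd^{-3/2}$, with $c'$ independent of $c$. For small $c$, strong convexity places a stationary point of $\psi$ within a quarter of this radius.

The gradient steps contract towards this point, stay in the ball and decrease $\psi$. After $\mathcal O(\log(1/r))$ steps, $\|\nabla\psi(\mathbf u)\|\le r$. Put $\boldsymbol\eta=\mathbf A\mathbf u$. We have

$$\nabla\psi=r^{-4}\mathbf A^T\big(\nabla\hat f(\boldsymbol\eta)+r^2\boldsymbol\eta\big),$$

and the inverse of $\mathbf A$ on the tangent space has norm $\mathcal O(r^{-2})$. Together with $\nabla^2\psi\succ0$ and $\psi(\mathbf u)\le0$, this gives

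$$\|\nabla\hat f(\boldsymbol\eta)\|=\mathcal O(r^3),\qquad\nabla^2\hat f(\boldsymbol\eta)\succeq-r^2\mathbf I,\qquad\hat f(\boldsymbol\eta)\le f(\mathbf x).$$

On the unit ball, $R_{\mathbf x}$ has bounded second derivatives and a differential with bounded inverse. By the chain rule, the output has Riemannian gradient norm $\mathcal O(r^3)$ and Hessian at least $-\mathcal O(r^2)\mathbf I$. A small enough $c$ gives the stated tolerances.

Finally, the computation can be carried out with $\mathrm{poly}(\ell)$ bits per number. The probe test and the gradient and Hessian estimates all allow errors of size polynomial in $\epsilon/d$. In Step 3, we return $\mathbf x$ itself if $\|\nabla\psi(\mathbf 0)\|\le r$. Otherwise the first gradient step lowers $\psi$ by a constant multiple of $r^2$, which absorbs the rounding error in the value. ∎
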